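# Balanced k-Median on 2-HSTs: Quasi-Polynomial Algorithms and Matching Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Balanced k-Median*, $n$ clients in a metric space are partitioned into $k$ clusters with centers, and each client pays the distance to its center multiplied by the size of its cluster. Behsaz, Friggstad, Salavatipour and Sivakumar approximate this problem on hierarchically separated trees (HSTs) by first rounding the cluster sizes. We ask whether the rounding is necessary, and what it costs to do without it.

The answer is quasi-polynomial. For every fixed $\mu>1$, we solve the problem exactly on $\mu$-HSTs in time $n^{O(\log n)}$, and we give a $(1+\epsilon)$-approximation in time $(1/\epsilon)^{O(\log(1/\epsilon))}$. Both bounds omit a fixed polynomial in the input length. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to constant factors, already on binary 2-HSTs. Thus, under ETH, Balanced k-Median on 2-HSTs is neither polynomial-time solvable nor NP-hard.

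We also prove that the problem is strongly NP-hard on general tree metrics. These lower bounds hold when every point is both a client and a possible center. They also hold when the centers are given and only the assignment has to be found.

## 1 Introduction

Most familiar clustering objectives become easy on trees. This is why tree embeddings are useful: one loses a factor in the embedding and then solves the problem exactly. This paper is about an objective for which the second step behaves differently.

An instance of *Balanced k-Median* (BkM) consists of a metric $d$, a set $C$ of $n$ clients, a set $F$ of facilities, and an integer $k\ge1$. A solution chooses at most $k$ distinct facilities $c_1,c_2,\ldots$ as centers and partitions $C$ into corresponding, possibly empty, clusters $C_1,C_2,\ldots$. Its cost is

$$\sum_i |C_i|\sum_{j\in C_i}d(j,c_i),$$

and OPT denotes the minimum cost. In the *standard version*, $C=F$. In the version with *given centers*, $k=|F|$, so only the assignment remains to be chosen. The optimum of the standard version is within a factor of 2 of that of *Min-Sum k-Clustering* (MSkC), which minimizes the sum of the pairwise distances inside clusters [1].

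Behsaz et al. [2] solve BkM exactly on a line. On HSTs, they solve exactly a modified problem in which cluster sizes are rounded to powers of two, and they note that finer rounding gives a PTAS. We ask whether the *unrounded* problem can be solved efficiently on HSTs. If it cannot, how must the running time grow as the rounding gets finer?

### 1.1 Related Work

Guttman-Beck and Hassin [9] solve BkM in time $n^{O(k)}$ by enumerating centers and cluster sizes. Bartal, Charikar and Raz [1] used HSTs to obtain an $O(\epsilon^{-1}\log^{1+\epsilon}n)$-approximation for BkM and MSkC in general metrics. The closest work to ours is [2], which improved this ratio to $O(\log n)$ and gave quasi-polynomial approximation schemes for BkM on trees and doubling metrics. Naderi, Rezapour and Salavatipour [15] later gave such schemes for MSkC. We know of no earlier hardness result for BkM on trees, and of no earlier exact quasi-polynomial algorithm on HSTs for unrestricted $k$. In contrast, ordinary $k$-median is solvable in polynomial time on all trees [17].

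Behsaz et al. point out that they do not know how to assign clients optimally even when the centers are known. Karthik et al. [11], discussing the squared Euclidean variant of MSkC, remark that such an assignment problem is likely to be hard. They also prove fine-grained lower bounds for balanced 2-median in general metrics.

Some natural problems are known to have quasi-polynomial complexity under standard assumptions. Classical examples are dominating set in tournaments [14] and the VC dimension [16]. Packing many constraints into the digits of a few numbers, as we do in Section 4.1, is a standard device in lower bounds for integer programming and scheduling [3, 5, 12].

### 1.2 Results and Techniques

Our first result (Theorem 1) is a deterministic dynamic program for $\mu$-HSTs, for any fixed $\mu>1$. Up to a fixed polynomial in the input length, it finds a $(1+\epsilon)$-approximation in time $(1/\epsilon)^{O(\log(1/\epsilon))}$ and an optimal solution in time $n^{O(\log n)}$.

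The starting point is a quantitative form of an exchange argument in [2, Lemma 2]. Clusters that start in the same subtree and reach more than $O(\log(1/\epsilon))$ levels above it must have nearly equal sizes. So a subtree needs separate counters for only that many levels, together with two counters for everything higher. To obtain a fixed polynomial dependence on $n$, we store the level counters approximately, in the manner of Lampis [13].

Our second result (Theorem 2) is that, under ETH, both exponents are optimal on binary 2-HSTs. These metrics have doubling dimension at most 1. The reduction shows that each of $\Theta(\log n)$ levels can carry $\Theta(\log n)$ bits of information. It uses very large clusters whose sizes differ slightly. These small differences make each cluster prefer an exact number of distant clients from one particular level. We then pair the clusters, so that a single decision to open a center affects two arbitrary levels.

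If the distances need not grow geometrically, the same construction has polynomial size. This gives strong NP-hardness on tree metrics (Theorem 3). Both lower bounds hold for the standard version and for given centers.

Appendix A records a contrast: MSkC is strongly NP-hard already on 2-HSTs. None of these results changes the approximation ratio known for general metrics.

Section 2 proves the structural property, Section 3 gives the algorithm, and Section 4 proves the lower bounds.

## 2 The Structure of Optimal Solutions in HSTs

**Definition 1** *For a rational $\mu>1$, a $\mu$-HST is a rooted tree $T$ with all leaves at the same depth and a label $\Delta(v)$ on each node. Leaves have label 0. For some $\Delta_1>0$, nodes of height $h\ge1$ have label $\Delta_1\mu^{h-1}$. The distance between two leaves is the label of their least common ancestor. The HST is* binary *if every node has at most two children.*

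As usual, a node may have just one child. Clients and facilities are leaves. We write $T_v$ for the subtree rooted at $v$ and $|T|$ for the input length. Every node counts as its own ancestor, and $v^{(i)}$ is the ancestor $i$ levels above $v$. We may assume $k\le n$ when designing the algorithm.

**Lemma 1** *Let $C_1,C_2$ be clusters of an optimal solution with centers in $T_v$. Suppose that $C_2$ has a client in $T_v$ and that $C_1$ has a client at distance $D>\Delta(v)$ from its center. Then $|C_2|\ge(1-\Delta(v)/D)\,|C_1|$.*

**Proof.** We may assume $C_1\neq C_2$. The distant client lies outside $T_v$, so it is at distance $D$ from both centers. Exchange it with a client of $C_2$ in $T_v$. The sizes do not change, and the cost increases by at most $|C_1|(\Delta(v)-D)+|C_2|D$. By optimality, this quantity is nonnegative. ■

Fix a rational $0<\epsilon\le1$ and let

$$L=\lceil\log_\mu(1+1/\epsilon)\rceil .$$

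Attach a path of $L$ auxiliary nodes above the root $r$, with labels continuing the same progression. Then $v^{(L)}$ exists for every original node $v$.

Group the sizes $s\in\{1,\ldots,n\}$ by the value of $\lfloor\log_{1+\epsilon}s\rfloor$. The *type* $\hat s$ of $s$ is the largest size in its group. Thus $s\le\hat s<(1+\epsilon)s$, and $\hat s=s$ if $\epsilon<1/n$. The type of a nonempty cluster is the type of its size.

**Definition 2** *The* base *of a nonempty cluster is the lowest ancestor of its center whose subtree contains one of its clients. The cluster is* long at $v$ *if its base is in $T_v$ and it has a client outside $T_{v^{(L)}}$.*

**Corollary 1** *In an optimal solution, the clusters that are long at $v$ have at most two different types.*

**Proof.** Each such cluster has its center and a client in $T_v$. It also has a client at a distance $D>0$ from its center with $D\ge(1+1/\epsilon)\Delta(v)$. By Lemma 1, the sizes of any two of these clusters are within a factor of $1+\epsilon$. They therefore lie in at most two groups. ■

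## 3 Dynamic Programming for BkM in μ-HSTs

In this section we prove the following.

**Theorem 1** *Fix $\mu>1$. BkM on $\mu$-HSTs, with arbitrary client and facility sets, can be solved exactly in time $n^{O(\log n)}|T|^{O(1)}$. For $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximation can be found in time $(1/\epsilon)^{O(\log(1/\epsilon))}|T|^{O(1)}$. Both algorithms are deterministic.*

### 3.1 Plans

The dynamic program does not match clients to centers directly. Instead, clusters reserve room for clients at nodes of the tree.

**Definition 3** *A* frame *consists of a base node $b$, a type $s$, and at most $s$* slots*, each placed at an ancestor of $b$. A slot at $u$ costs $s\Delta(u)$. A* plan *consists of at most $k$ frames and a map from each client to one of its ancestors, such that:*

1. *for every $v$, at most $|F\cap T_v|$ frames have their base in $T_v$;*
2. *for every $u$, the number of clients mapped to $u$ is at most $1+\epsilon$ times the number of slots at $u$.*

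*The cost of a plan is the total cost of its slots.*

**Lemma 2** *A plan of cost $\Phi$ can be converted in polynomial time into a BkM solution of cost at most $(1+4\epsilon)\Phi$. If $\epsilon<1/n$, the solution costs at most $\Phi$.*

**Proof.** Process the frames in order of increasing base height, and give each an unused facility below its base. The first condition guarantees that one is available. A client mapped to $u$ is then within distance $\Delta(u)$ of the facility of any frame with a slot at $u$.

At each node $u$, match as many of its clients as possible to distinct slots at $u$. If $\epsilon<1/n$, the second condition and integrality imply that all clients are matched, and the cost is at most $\Phi$.

Otherwise, let every unmatched client choose a slot at its node uniformly and independently. Consider a frame of type $s$, and let $\Lambda$ be the sum of the labels of its slots' nodes. Let $Y$ be the number of unmatched clients that choose this frame, and let $Z$ be the sum of the labels of their nodes. Then $\mathbb EY\le\epsilon s$ and $\mathbb EZ\le\epsilon\Lambda$. Independence gives $\mathbb E[YZ]\le\mathbb EY\,\mathbb EZ+\mathbb EZ$. The expected cost of the cluster is therefore at most

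$$\mathbb E[(s+Y)(\Lambda+Z)]\le(1+\epsilon)^2s\Lambda+\epsilon\Lambda\le(1+4\epsilon)s\Lambda .$$

The sum of the products $(s+Y)(\Lambda+Z)$ over all frames is quadratic in the independent choices. So the method of conditional expectations makes these choices deterministically in polynomial time. ■

### 3.2 The Table

Set

$$R=1+(L+1)\lceil\log_2(2|T|+1)\rceil,\qquad\gamma=\frac{\epsilon}{2R},$$

so that $(1+\gamma)^R\le1+\epsilon$. Let $G$ consist of 0 and all numbers $\lceil(1+\gamma)^i\rceil\le n$ with $i\ge0$. Write $\lfloor x\rfloor_G$ for the largest element of $G$ not exceeding $x$. For integers $0\le x\le n$, we have $\lfloor x\rfloor_G\ge x/(1+\gamma)$.

A *partial plan* at $v$ involves some of the clients in $T_v$ and some frames based in $T_v$. Clients may still be unmapped. Slots may be *floating*, which means that they have not yet been placed or paid for. A *state* $(\kappa,q,y,x)$ records the following information.

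- $\kappa\le k$ is the number of frames.
- $q\le n$ is the number of unmapped clients.
- $y(s)$ is the number of floating slots in frames of type $s$. We require that $y$ has at most two nonzero entries and that their sum is at most $n$.
- $x=(x_0,\ldots,x_L)\in G^{L+1}$, where $x_i$ is a lower bound on the number of slots placed at $v^{(i)}$.

There are $n^{O(1)}|G|^{L+1}$ states. A *table* stores, for each state, the cheapest partial plan that has been generated for it, if any. We discard every outcome that violates the bounds above. The effect of each operation below on the state and the cost depends only on the states involved, so keeping one partial plan per state loses nothing.

We compute a table $A_v$ for each original node $v$, from the leaves upward.

### 3.3 Base Cases

At every node $v$, we create two kinds of initial tables.

(a) If $v$ is a client, we create a table with one entry. It has $q=1$, all other coordinates zero, and cost zero.

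(b) We create $n$ copies of a *frame table*, which contains the empty partial plan and the following entries. Choose a type $s$, a vector $x\in G^{L+1}$, and an integer $y(s)\ge0$ with $y(s)+\sum_ix_i\le s$. The entry is a single frame based at $v$, with $x_i$ slots at $v^{(i)}$ and $y(s)$ floating slots. Its cost is $s\sum_ix_i\Delta(v^{(i)})$.

### 3.4 The Recurrence

The table $A_v$ is obtained in three steps.

**Lifting.** For each child $w$ of $v$, we turn $A_w$ into a table at $v$. For every entry $(\kappa,q,y,x)$ and every nonnegative integer vector $y'\le y$, place $y'(s)$ floating slots of each type $s$ at $v^{(L)}$. This adds $\Delta(v^{(L)})\sum_ss\,y'(s)$ to the cost. The new state is

$$\Big(\kappa,\ q,\ y-y',\ \big(x_1,\ldots,x_L,\lfloor\textstyle\sum_sy'(s)\rfloor_G\big)\Big).$$

**Combining.** To combine two tables, take the union of a partial plan from each, in all possible ways. The costs and the coordinates $\kappa,q,y$ are added, and the $i$th level counter becomes $\lfloor x_i+x_i'\rfloor_G$. We combine all initial and lifted tables at $v$ in a balanced binary order. This has depth at most $\lceil\log_2(2|T|+1)\rceil$.

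**Closing.** Discard entries with $\kappa>|F\cap T_v|$. For every remaining entry and every integer $0\le z\le\min\{q,(1+\epsilon)x_0\}$, map $z$ unmapped clients to $v$ and decrease $q$ by $z$. The resulting table is $A_v$.

Finally, take the cheapest entry of $A_r$ with $q=0$, and delete its floating slots and its slots above $r$. The closing steps enforce both conditions of Definition 3, so the result is a plan.

### 3.5 Analysis

**Lemma 3** *The algorithm finds a plan of cost at most $(1+\epsilon)\mathrm{OPT}$. If $\epsilon<1/n$, the plan costs at most $\mathrm{OPT}$.*

**Proof.** Fix an optimal solution. Give each nonempty cluster one *true slot* for each of its clients, at the least common ancestor of that client and the center. This node is an ancestor of the cluster's base. We describe a sequence of choices for the algorithm that follows these slots.

For each cluster based at $v$, use one frame table. Choose the type of the cluster. Obtain $x_i$ by rounding down to $G$ the number of its true slots at $v^{(i)}$, and make its higher true slots floating. Use the empty entry in all other frame tables. When lifting to $v$, place exactly those floating slots whose true position is $v^{(L)}$. When closing $v$, map to it the clients whose true slots are at $v$.

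These choices are permitted, for three reasons.

- In every table at $v$, the floating slots belong to clusters that are long at $v$. By Corollary 1, they have at most two types. There are at most $n$ of them.
- Clusters based in $T_v$ have distinct centers in $T_v$, so the bounds on $\kappa$ hold.
- A contribution to the counter of a node $u$ is rounded once when it is created. It then passes through the combining steps of at most $L+1$ nodes, so it is rounded at most $R$ times in all. Each rounding loses a factor of at most $1+\gamma$. When $u$ is closed, its number of true slots is thus at most $(1+\gamma)^Rx_0\le(1+\epsilon)x_0$.

Every true slot is paid for at most once, with the type of its cluster in place of the size. Both cost bounds follow. ■

**Proof of Theorem 1.** The running time is $|G|^{O(L)}|T|^{O(1)}$, up to a polynomial in $1/\epsilon$.

For the exact algorithm, take $\epsilon=1/(n+1)$. Lemmas 2 and 3 give an optimal solution. Here $L=O(\log n)$ and $|G|\le n+1$.

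In general, the ratio is at most $(1+\epsilon)(1+4\epsilon)\le1+9\epsilon$, so we run the algorithm with $\epsilon/9$. We have $L=O(\log(1/\epsilon))$ and $|G|=O(\epsilon^{-1}L\log^2|T|)$. Moreover,

$$(\log|T|)^{O(L)}=2^{O(L\log\log|T|)}\le2^{O(L^2)}\,2^{(\log\log|T|)^2}\le2^{O(L^2)}|T|^{O(1)} .$$

This gives the stated time. ■

## 4 Lower Bounds for HSTs and Tree Metrics

ETH asserts that, for some $\eta_0>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\eta_0N})$. We reduce from 3-coloring graphs of maximum degree four. This problem is NP-hard [8]. Under ETH, there is an $\eta_1>0$ such that it cannot be solved in time $O(2^{\eta_1\nu})$ on $\nu$-vertex graphs [4, 10].

**Theorem 2** *Assume ETH. There is a constant $\eta>0$ such that BkM on binary 2-HSTs has no exact algorithm running in time $n^{\eta\log n}|T|^{O(1)}$, and no $(1+\epsilon)$-approximation scheme running in time $(n/\epsilon)^{\eta\log(1/\epsilon)}|T|^{O(1)}$. This holds both for the standard version and for given centers.*

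**Theorem 3** *BkM is strongly NP-hard on tree metrics with clients and facilities at the leaves, and even on ultrametrics. This holds both for the standard version and for given centers.*

One construction proves both theorems. We encode a coloring by a few counters, express the counters through a scheduling problem, and then realize that problem as a BkM instance.

### 4.1 From Colorings to Counters

Let $H$ be a graph with $\nu$ vertices, edge set $E$, and maximum degree at most four. Partition its vertices into $m$ nonempty *blocks* of size at most $\lceil\nu/m\rceil$. Put $z=13\lceil\nu/m\rceil$ and $N=3\cdot5^z$. Each block $\ell\in\{1,\ldots,m\}$ has two further parameters, $D_\ell$ and $B_\ell$. We use two settings:

| | $m$ | $D_\ell$ | $B_\ell$ |
|---|---|---|---|
| HST setting (Theorem 2) | $\lceil\sqrt\nu\rceil$ | $2^\ell$ | $3N$ |
| Tree setting (Theorem 3) | $\nu$ | $\ell^2$ | $\ell N$ |

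For each vertex $v$, create an *element* $v$. Also create an element $(v,e,\alpha)$ for every incident edge $e$ and color $\alpha\in\{1,2,3\}$. These elements belong to the block of $v$. Each block has at most $z$ elements, and we give them distinct weights from $5^0,\ldots,5^{z-1}$.

Next create *items*. An item has two *halves*, each of which is a set of elements associated with a block.

- For a vertex $v$ and a color $\alpha$, the item $(v,\alpha)$ has halves $\{v\}\cup\{(v,e,\beta):e\ni v,\ \beta\ne\alpha\}$ and $\emptyset$. Both are associated with the block of $v$.
- For an edge $e=uv$ and colors $\alpha\ne\beta$, the item $(e,\alpha,\beta)$ has halves $\{(u,e,\alpha)\}$ and $\{(v,e,\beta)\}$. They are associated with the blocks of $u$ and $v$, respectively.

There are $g=3\nu+6|E|$ items. Put $t=\nu+|E|$. Each element occurs in at most four items, so the total weight of all halves in a block is less than $5^z=N/3$.

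A half $h$ in block $\ell=\ell(h)$ has *demand* $a_h=B_\ell+\mathrm{weight}(h)$. In particular,

$$B_\ell\le a_h<B_\ell+N/3. \tag{1}$$

The *target* of block $\ell$ is

$$b_\ell=B_\ell\sum_{v\text{ in block }\ell}(2+\deg v)+(\text{total weight of the elements of block }\ell).$$

**Lemma 4** *$H$ is 3-colorable if and only if there are $t$ items whose halves in each block $\ell$ have total demand exactly $b_\ell$.*

**Proof.** Given a proper coloring, choose the item of each vertex and each edge that agrees with it. These $t$ items cover every element exactly once. They have $\sum_v(2+\deg v)$ halves in a block, where the sum is over the vertices of that block. Hence they meet all targets.

Conversely, suppose that the targets are met. Reducing modulo $B_\ell$ shows that the chosen halves in block $\ell$ have the same total weight as the elements of that block, since both totals are less than $B_\ell$. There are no carries in base 5, so every element is covered exactly once.

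Each vertex $v$ therefore has exactly one chosen item $(v,\chi(v))$. For an edge $e=uv$, the element $(u,e,\chi(u))$ must be covered by an item $(e,\chi(u),\beta)$ with $\beta\ne\chi(u)$. That item also covers $(v,e,\beta)$, which forces $\beta=\chi(v)$. So $\chi$ is a proper coloring. ■

### 4.2 A Scheduling Problem

Create $b_\ell$ *jobs* of class $\ell$, each of length $D_\ell$. Let $P=\sum_\ell b_\ell D_\ell$ be their total length. For halves $h$ and items $i$, define

$$\Theta=\max_h\,(2N\ell(h)+2a_h),\qquad u_h=\Theta-2N\ell(h)-2a_h,\qquad f_i=\sum_{h\text{ half of }i}D_{\ell(h)}a_h^2 .$$

Note that $0\le u_h\le\Theta$.

A *schedule* chooses $t$ items and assigns every job to a half of a chosen item. If half $h$ receives $x_h$ jobs of total length $P_h$, the *value* of the schedule is the integer

$$W=\sum_{i\text{ chosen}}f_i+\sum_h(u_h+x_h)P_h .$$

Give a job of class $\ell$ the *price* $p_\ell=D_\ell(\Theta-2N\ell)$, and let $W^*=\sum_\ell b_\ell p_\ell$.

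**Lemma 5** *Every schedule has value at least $W^*$. A schedule of value $W^*$ exists if and only if $H$ is 3-colorable.*

**Proof.** Fix a half $h$ of a chosen item, and write $\ell=\ell(h)$ and $a=a_h$. We first show that for every integer $\sigma\ne0$ with $1\le\ell+\sigma\le m$,

$$D_{\ell+\sigma}\,\max\{a-\sigma N,0\}^2<D_\ell\,a^2. \tag{2}$$

In the HST setting, (1) shows that $\rho=N/a$ lies in $(3/10,1/3]$. By Bernoulli's inequality, the ratio of the left side of (2) to the right side is at most

$$\big(2(1-\rho)^2\big)^\sigma<1\quad\text{if }\sigma>0,\qquad\big((1+\rho)^2/2\big)^{|\sigma|}<1\quad\text{if }\sigma<0.$$

In the tree setting, (1) gives $0\le a-\ell N<N/3$. Hence

$$(\ell+\sigma)(a-\sigma N)=\ell a+\sigma(a-\ell N)-\sigma^2N<\ell a,$$

which implies (2).

We now claim that

$$D_\ell a^2+(u_h+x_h)P_h\ \ge\ \text{the total price of the jobs assigned to }h, \tag{3}$$

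with equality exactly when $h$ receives $a$ jobs, all of class $\ell$.

The inequality is strict if $x_h=0$. Suppose that $x=x_h\ge1$. A job of class $\ell+\sigma$ contributes

$$(u_h+x)D_{\ell+\sigma}-p_{\ell+\sigma}=D_{\ell+\sigma}\big(x-2(a-\sigma N)\big)$$

to the difference between $(u_h+x)P_h$ and the total price. This difference is therefore the average, over the $x$ jobs, of

$$\varphi_\sigma(x)=D_{\ell+\sigma}\,x\,\big(x-2(a-\sigma N)\big).$$

For $\sigma\neq0$, inequality (2) gives $\varphi_\sigma(x)>-D_\ell a^2$. For $\sigma=0$, we have $\varphi_0(x)=D_\ell(x-a)^2-D_\ell a^2$. This proves the claim.

Summing (3) gives $W\ge W^*$. Equality holds exactly when every half of a chosen item receives its demand in jobs of its own class. By Lemma 4, this is possible if and only if $H$ is 3-colorable. ■

### 4.3 The Metric

Let $Q$ be the smallest power of two that is at least each of $2^{12}$, $g$, $\Theta$, $P$, $W^*$ and $\max_if_i$. There are at most $Q$ jobs. Set

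$$S=Q^{12},\qquad\delta=Q^{-9},\qquad\tau=Q^{-14},\qquad M=S^2\delta=Q^{15}.$$

For now, we allow distinct points to be at distance zero. Section 4.5 removes this convenience.

**Gadgets.** Each item $i$ has a *gadget* consisting of two *sites*, one for each half. The site of $h$ has $S+u_h$ points. Points in different sites of a gadget are at distance $\delta$.

Let $w_i\ge w_i'$ be the sizes of the two sites, and put $K_i=(w_i+w_i')w_i'\delta$. Since both sizes lie in $[S,S+Q]$,

$$2M\le K_i\le2M+6Q^4 .$$

In the smaller site, with ties broken arbitrarily, *mark*

$$r_i=\left\lfloor\frac{K_i-2M+f_i}{w_i'\tau}\right\rfloor\le7Q^6<S/2$$

points. Within a site, a marked point and an unmarked point are at distance $\tau$, and all other distances are zero. Let $\lambda_h=r_i\tau$ if $h$ corresponds to this smaller site, and let $\lambda_h=0$ for the other half. Then $\lambda_h\le7Q^{-8}$ and

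$$K_i-2M+f_i-2Q^{-2}\ \le\ w_i'r_i\tau\ \le\ K_i-2M+f_i. \tag{4}$$

The marked points serve only to make the saving from a second center in gadget $i$ almost exactly $2M-f_i$.

**Distances between gadgets.** Place the gadgets at distinct leaves of a binary 2-HST of height $\lceil\log_2g\rceil$ and root label 1. Points of different gadgets are then at a distance between $1/Q$ and 1.

**Jobs.** Each job is a point. Jobs of class $\ell$ are at distance zero from one another. They are at distance $D_\ell$ from all gadget points and from all jobs of lower classes.

These distances satisfy the ultrametric inequality. Every point is both a client and a facility, and $k=g+t\le2Q$. The number of points satisfies $Q^{12}\le n\le3Q^{13}$. Finally, put

$$\Gamma=\sum_iK_i-2tM+SP .$$

**Lemma 6** *A schedule of value $W$ gives a solution of cost at most $\Gamma+W+1/8$. Moreover,*

$$\mathrm{OPT}\le2(g-t)M+5M/Q^2. \tag{5}$$

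**Proof.** Make the gadget of each unchosen item one cluster, centered in its larger site. This cluster costs $K_i$.

For each half $h$ of a chosen item, make one cluster from its site and its jobs, centered at an unmarked point of the site. This cluster costs

$$(S+u_h+x_h)(\lambda_h+P_h).$$

Expanding these products and using (4) bounds the total cost by

$$\Gamma+W+\sum_hx_h\lambda_h\le\Gamma+W+7Q^{-7}.$$

For (5), take any schedule. The unchosen gadgets cost at most $2(g-t)M+6Q^5$. The other clusters cost at most $(S+2Q)(P+1)\le4Q^{13}$ in total. Since $M/Q^2=Q^{13}$, the bound follows. ■

### 4.4 The Structure of an Optimal Solution

**Lemma 7** *In every optimal solution, $g-t$ gadgets contain exactly one center, and the other $t$ gadgets contain exactly one center in each site. There are no other centers. Every gadget point is served by its* home *center, namely the center of its gadget in the first case and the center of its site in the second.*

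**Proof.** Suppose that $X$ clients are each at distance at least $d_0$ from their centers. By the Cauchy–Schwarz inequality, the clusters containing them cost at least $X^2d_0/k$. We use this observation twice.

*Counting the centers.* Let $Z$ be the number of gadget points served from outside their own gadget. By (5),

$$\frac{Z^2}{2Q^2}\le\mathrm{OPT}\le3QM,$$

so $Z\le3S/Q^3$. In particular, every gadget contains a center.

Consider a gadget with exactly one center. Its cluster contains at least $2S-Z$ points of the gadget, and at least $S-Z$ of them are at distance $\delta$ from the center. The cluster therefore costs at least $2(S-Z)^2\delta\ge2M(1-6/Q^3)$. If there are $g_1$ such gadgets, their clusters cost at least

$$2g_1M-12M/Q^2. \tag{6}$$

Comparing (6) with (5) gives $g_1\le g-t$. On the other hand, there are at least $2g-g_1$ centers in gadgets, and $k=g+t$. Hence $g_1=g-t$, all other gadgets have exactly two centers, and no job is a center.

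*Locating the centers.* Let $Y$ be the number of points in two-center gadgets that are served from the other site of their own gadget. Their clusters are not counted in (6). Thus $Y^2\delta/(2Q)\le17M/Q^2$, which gives $Y\le6S/\sqrt Q$. Since $Q\ge2^{12}$, we obtain $Y+Z\le S/10$.

If a two-center gadget had both centers in one site, all points of its other site would be counted in $Y+Z$. So it has one center in each site, and home centers are well defined. At most $S/10$ gadget points are served away from home. Every cluster consequently has size between $0.9S$ and $3S$.

*Returning points home.* Move all gadget points to their home centers simultaneously. For a cluster $a$ with center $c_a$, let $s_a$ be its size and $\Lambda_a$ the sum of its clients' distances to $c_a$. Use primes for these values after the move. The decrease in cost is

$$\sum_as_a(\Lambda_a-\Lambda_a')+\sum_a(s_a-s_a')\Lambda_a' .$$

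This expression is a sum of one term per moved point. For a point $j$ that moves from $a$ to $b$, the term is

$$s_ad(j,c_a)-s_bd(j,c_b)+\Lambda_a'-\Lambda_b' .$$

If $j$ was served from another gadget, this term is at least

$$0.9S/Q-3S\delta-(3S\delta+P)\ge0.9Q^{11}-6Q^3-Q>0 .$$

Otherwise, $j$ moves between the two sites of a two-center gadget, and the term is at least

$$0.9S\delta-3S\tau-(3S\tau+P)\ge0.9Q^3-6Q^{-2}-Q>0 .$$

By optimality, no point is moved. ■

**Lemma 8** *If $H$ is 3-colorable, then $\mathrm{OPT}\le\Gamma+W^*+1/8$. Otherwise, $\mathrm{OPT}\ge\Gamma+W^*+7/8$.*

**Proof.** The first statement follows from Lemmas 5 and 6.

For the second, take an optimal solution and apply Lemma 7. Call an item chosen if its gadget has two centers.

In an unchosen gadget $i$, at least $w_i'$ points are at distance $\delta$ from the center. So its cluster costs at least $K_i$ plus $2S$ times the total length of the jobs it serves.

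In the site of a half $h$ of a chosen item, the distances to the center sum to at least $\lambda_h$, because fewer than half of the points are marked. If this center serves $x_h$ jobs of total length $P_h$, its cluster costs at least

$$(S+u_h)\lambda_h+SP_h+(u_h+x_h)P_h .$$

Let $P'$ be the total length of the jobs served by unchosen gadgets. Summing these bounds and using (4), we get

$$\mathrm{OPT}\ge\Gamma+SP'+\sum_{i\text{ chosen}}f_i+\sum_h(u_h+x_h)P_h-2/Q .$$

If $P'>0$, then $SP'\ge S\ge W^*+1$. If $P'=0$, the two sums form the value of a schedule. By Lemma 5 and integrality, that value is at least $W^*+1$. In both cases the claimed bound follows. ■

### 4.5 Completing the Reduction

**Removing zero distances.** Replace each group of coincident points by the leaves of a binary 2-HST of logarithmic height and root label $Q^{-28}$. No distance decreases, and the cost of any solution increases by at most $n^2Q^{-28}\le1/8$. The two cases of Lemma 8 become

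$$\mathrm{OPT}\le\Gamma+W^*+1/4\qquad\text{and}\qquad\mathrm{OPT}\ge\Gamma+W^*+7/8. \tag{7}$$

In both cases, $\mathrm{OPT}<Q^{17}$ by (5).

**Given centers.** Add $n-k$ new clients, called *blockers*, at distance $Q^{17}$ from all old points. Among themselves, arrange them as a binary 2-HST of logarithmic height and root label 1. Blockers are not facilities. All $n$ old points are now given as centers.

Each blocker pays at least $Q^{17}$. If any blocker shares its cluster, the cost is at least $(n-k+1)Q^{17}$. If every blocker is alone, the blockers occupy $n-k$ centers, and any $k$ centers can be left for the old points. The new optimum is therefore exactly

$$(n-k)Q^{17}+\mathrm{OPT}.$$

The additive gap in (7) is preserved. In both versions, the optimum is at most $4Q^{30}$. So a $(1+\epsilon)$-approximation with $\epsilon=Q^{-31}$ decides whether $H$ is 3-colorable.

The instances can be built in time $Q^{O(1)}$, and $Q$ is bounded by a polynomial in $\nu$, $N$ and $D_m$.

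**Proof of Theorem 2.** In the HST setting, $N$ and $D_m$ are $2^{O(\sqrt\nu)}$, and hence so is $Q$. The metric is described by a binary tree whose internal labels are powers of two and strictly decrease toward the leaves. Inserting nodes with one child turns it into a binary 2-HST of height $O(\log Q)$.

Thus $\log n$, $\log|T|$ and $\log(1/\epsilon)$ are all $O(\sqrt\nu)$. Either algorithm in the statement would decide 3-colorability in time $2^{O(\eta\nu)+O(\sqrt\nu)}$, where the constant multiplying $\eta\nu$ is absolute. For sufficiently small $\eta$, this contradicts ETH. ■

**Proof of Theorem 3.** In the tree setting, $N$ is a constant and $D_m=\nu^2$. So $Q=\nu^{O(1)}$, and the reduction takes polynomial time. After scaling, all distances are polynomially bounded integers. The metric is an ultrametric. It is the path metric between the leaves of its labeled tree, if each edge has length half the difference between the labels of its ends. ■

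**Corollary 2** *Under ETH, the decision version of BkM on 2-HSTs belongs to NP, does not belong to P, and is not NP-hard.*

**Proof.** Membership in NP is immediate. The proof of Theorem 2 uses only a threshold test, so it excludes a polynomial-time decision algorithm. If the problem were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time. ■

## 5 Conclusion

Under ETH, some rounding is unavoidable in any polynomial-time algorithm for BkM on 2-HSTs. The cost of achieving accuracy $1+\epsilon$ is $2^{\Theta(\log^2(1/\epsilon))}$, up to polynomial factors, and the cost of an exact solution is $n^{\Theta(\log n)}$. On general trees, the problem is strongly NP-hard. Knowing the centers does not help in either setting.

Our hard instances use many branches, whereas the line can be solved exactly in polynomial time [2]. It would be interesting to know whether that algorithm extends to trees with a bounded number of leaves and clients at internal vertices. Our reduction also leaves open the exact complexity of BkM on stars.

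## References

[1] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum $k$-clustering in metric spaces. In Proc. of STOC, 2001.

[2] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. Algorithmica, 2019. Preliminary version in Proc. of ICALP, 2015.

[3] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[4] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. Journal of the ACM, 2017.

[5] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. arXiv:1607.05342, 2016.

[6] M. R. Garey and D. S. Johnson. Complexity results for multiprocessor scheduling under resource constraints. SIAM Journal on Computing, 1975.

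[7] M. R. Garey and D. S. Johnson. Computers and Intractability. W. H. Freeman, 1979.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. Theoretical Computer Science, 1976.

[9] N. Guttman-Beck and R. Hassin. Approximation algorithms for min-sum $p$-clustering. Discrete Applied Mathematics, 1998.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 2001.

[11] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[12] D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296, 2018.

[13] M. Lampis. Parameterized approximation schemes using graph widths. In Proc. of ICALP, 2014.

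[14] N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. Theoretical Computer Science, 1988.

[15] I. Naderi, M. Rezapour, and M. R. Salavatipour. Approximation schemes for min-sum $k$-clustering. In Proc. of ESA, 2023.

[16] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. Journal of Computer and System Sciences, 1996.

[17] A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. Operations Research Letters, 1996.

## A Min-Sum k-Clustering on 2-HSTs

Although the optima of BkM and MSkC are within a factor of 2, the exact algorithm of Theorem 1 has no analogue for MSkC unless every problem in NP can be solved in quasi-polynomial time. We include the routine reduction for comparison.

**Proposition 1** *MSkC is strongly NP-hard on 2-HSTs.*

**Proof.** Given positive integers $a_1,\ldots,a_{3k}$ in unary with sum $kB$, it is NP-hard to decide whether they can be split into $k$ parts of sum $B$ [6, 7]. Create a group of $a_i$ coincident points for each $i$, and put different groups at distance 1.

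Moving an entire group to the cluster with the fewest points from other groups does not increase the cost. So some optimal clustering splits no group. If its cluster sizes are $n_1,\ldots,n_k$, its cost is

$$\tfrac12\Big(\sum_cn_c^2-\sum_ia_i^2\Big)\ \ge\ \tfrac12\Big(kB^2-\sum_ia_i^2\Big),$$

with equality exactly when every $n_c$ equals $B$.

All costs are integers. Replace the zero distances by the largest power of two below $1/n^2$. This changes every cost by less than $1/2$ and gives a 2-HST, so the optimum still decides the partition instance. ■
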